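# Gradient Descent Restores the KL Divergence: The Implicit Bias of Deep Variational Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian distribution over network weights can be trained on the expected loss alone, with no divergence to a prior. Which distribution this selects has been characterized for linear models. We characterize it for homogeneous classifiers of depth $L\ge3$, including ReLU networks of finite width. Training starts from a low-noise state that separates the data, and uses SGD with a constant learning rate and one parameter sample per step.

With logarithmic or softplus scales, the omitted KL divergence returns. The rescaled mean and precision approach solutions of the equations that govern variational inference at zero temperature, for a Gaussian prior whose variance we compute. Other scale parametrizations replace the Shannon entropy by a Tsallis entropy. In smooth networks near a regular maximizer of the margin, a dense covariance factor instead retains the Wasserstein projection of its initialization, up to a rotation and a small error.

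These results use noise scaled by a power of the weight norm. Without that scaling, the KL result holds with one variance per layer, and with one variance per weight as long as no weight is pruned.

## 1 Introduction

Variational inference (VI) balances an expected loss against a Kullback–Leibler (KL) divergence to a prior. In deep learning the second term is routinely scaled down [2]. Wenger et al. [1] proposed to delete it and leave regularization to the optimizer. They justified this for linear models: among the Gaussians that fit the data, gradient descent on a covariance factor selects the one nearest to its initialization in 2-Wasserstein distance. They left open what the implicit bias is in deep networks, and what it is for other parametrizations of the covariance.

We address both questions for the late phase of training in homogeneous classifiers. Our main finding is that the most common parametrization of the variance regenerates the deleted term. The norm of the mean grows without bound, and the variances shrink as a fixed power of it. The gradients that sustain this motion are those that would balance a KL penalty.

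**Contributions.** We characterize the joint limit of the mean and covariance for a family of parametrizations (Theorem 1). For logarithmic scales, we show that tempered VI satisfies the same limit equations (Theorem 2). For dense factors, we prove a local, deep counterpart of the Wasserstein characterization (Theorem 3). Finally, we derive the predictive variance at test inputs (Corollary 1). All results allow multiclass cross-entropy, minibatches and feature learning in every layer.

## 2 Background

**Homogeneous Classifiers.** Let $(x_n,y_n)_{n=1}^N$ be training data. We assume that every logit $f_c(x;w)$ is locally Lipschitz and positively homogeneous of degree $L>2$ in the weights $w\in\mathbb R^P$. Bias-free ReLU networks with $L\ge3$ dense or convolutional layers qualify. For $i=(n,c)$ with $c\ne y_n$, define the margins and the cross-entropy loss by
$$m_i(w)=f_{y_n}(x_n;w)-f_c(x_n;w),\qquad m=\min_i m_i,\qquad \ell=\frac1N\sum_n\log\Big(1+\sum_{c\ne y_n}e^{-m_{(n,c)}}\Big).$$
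We write $\partial m_i$ for the Clarke subdifferential [15], $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Tempered Variational Inference.** For $q=\mathcal N(\mu,\Sigma)$ put $\bar\ell=\mathbb E_q\,\ell(w)$. Tempered VI minimizes
$$\bar\ell+T\,\mathrm{KL}\big(q\,\|\,\mathcal N(0,s^2I)\big).\tag{1}$$
The choice $T=1/N$ gives the usual evidence lower bound, and smaller $T$ gives a cold posterior. The method of [1] minimizes $\bar\ell$ only.

## 3 Deep Variational Learning Without a Divergence

### 3.1 Training and Noise Scale

Write $\rho=|\mu|$ and $\theta=\mu/\rho$. Weights are sampled as
$$w=\mu+Sz,\qquad S=\rho^{-b}D,\qquad z\sim\mathcal N(0,I),$$
so that $\Sigma=SS^\top$. We call $b=0$ *plain scaling* and $b=L/2-1$ *matched scaling*.

Matched scaling preserves the homogeneity of the network. We will see that $-\log\bar\ell$ is close to $\min_z\{\max(m(\mu+Sz),0)+|z|^2/2\}$, and for $b=L/2-1$ this is $L$-homogeneous in $\mu$.

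Each step draws one $z$ and an independent, uniformly random minibatch of fixed size. Let $G$ be the gradient of the minibatch loss at $w$. The mean takes an SGD step with a constant learning rate $\eta$, differentiating also through $\rho^{-b}$.

### 3.2 Parametrizations of the Covariance

Partition the weights into blocks. We consider three ways to train $D$.

**(S) Scalar link.** On block $j$ we set $D=\psi(\tau_j)I$, and $\tau_j$ takes an SGD step with learning rate $\eta$ divided by the block size. Singleton blocks give the mean-field family. The link $\psi$ is a $C^2$ diffeomorphism from an open interval onto $(0,\infty)$. We assume that for some $a,\kappa>0$, as $d=\psi(\tau)\to0$,
$$\psi'(\tau)^2\sim\kappa d^{\,a},\qquad |\psi''(\tau)|\le d^{-O(1)}.$$
The exponential link and the softplus link of [3] have $a=2$ and $\kappa=1$.

**(E) Matrix exponential.** Here $D$ is block diagonal with full positive definite blocks, and
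$$D^2\leftarrow D\exp\big(-2\eta\kappa\,\Pi(SGz^\top)\big)D.$$
This is a gradient step in local exponential coordinates [9]. For singleton blocks it is SGD on the log-scales. We set $a=2$.

**(F) Dense factor.** As in [1], $D\in\mathbb R^{P\times R}$ is trained directly by SGD with learning rate $\eta$.

In (S) and (E), $\mathcal A$ denotes the space of symmetric matrices with the structure of $D$, and $\Pi$ is the orthogonal projection onto $\mathcal A$. For the mean-field family, $\Pi$ extracts the diagonal.

### 3.3 Why a Divergence Should Appear

The following heuristic motivates the results and is not used in the proofs. Take $b=0$ and $\sigma_j=e^{\tau_j}$. Suppose that $\mu$ grows radially at relative rate $\lambda$, and that $\sigma_j\propto\rho^{-L/2}$. Gradient flow then has $\nabla_\mu\bar\ell=-\lambda\mu$ and $\partial_{\tau_j}\bar\ell=\lambda L/2$. These are the stationarity conditions of
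$$\bar\ell+\lambda\Big(\tfrac12|\mu|^2-\tfrac L2\sum_j\log\sigma_j\Big).$$
Apart from a vanishing trace term, this is (1) with $s^2=L/2$.

### 3.4 Related Work

The closest work is [1]. Marusic et al. [11] study the same objective and obtain conditions for expected descent on smooth losses. For deterministic homogeneous networks, limit directions are Karush–Kuhn–Tucker (KKT) points of margin maximization. This is known for gradient flow [5, 6], and for nonsmooth SGD on the event that the normalized margin stays bounded away from zero [7]. Weak explicit regularization also maximizes the margin [8]. Our conclusion about the mean is therefore expected, and the new content concerns the covariance.

Our Lyapunov function adapts the smoothed margin of Lyu and Li [5], with unequal scalings of the parameters in the spirit of [16]. That the optimal Gaussian precision involves an expected Hessian is classical [4]. Khan et al. [10] observed that natural-gradient steps on the expected loss accumulate such Hessians. We identify the limit of this accumulation in nonsmooth, nonconvex networks.

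Gaussians on the kernel of a Jacobian were proposed as approximate posteriors in [12]. Theorem 3 shows that training produces one. Its proof borrows the moving-projector idea of the adiabatic theorem [14].

## 4 Theoretical Analysis

### 4.1 Implicit Bias as Zero-Temperature Variational Inference

**Definition 1 (Zero-Temperature Equations).** Let $|\theta|=1$, $m(\theta)>0$ and $\Lambda\in\mathcal A$. The pair $(\theta,\Lambda)$ solves the *zero-temperature equations with prior variance $s^2$* if there is a finite measure $\nu$ on $\bigcup_{i:\,m_i(\theta)=m(\theta)}\partial m_i(\theta)$ such that
$$\theta=\int g\,d\nu(g),\qquad \Lambda=\frac1{s^2}\,\Pi F,\qquad\text{where }F=\int gg^\top d\nu(g).\tag{2}$$

The first equation is the KKT condition for maximizing the margin. The second makes $\Lambda$ a Gauss–Newton matrix built from *the same multipliers*. If the active margins are continuously differentiable near $\theta$ with linearly independent gradients, then $\theta$ determines $\nu$ and $\Lambda$.

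**Theorem 1 (Implicit Bias in Deep Networks).** *Consider (S) or (E) with any $\eta>0$. Put*
$$\beta=b+\frac{L-2b}{a},\qquad s^2=\frac{L-2b}{a\kappa},$$
*and assume $L/2-1<\beta<L-1$, which always holds for $a=2$. For all $\gamma,\zeta>0$ there are $\varepsilon,c,\rho_*>0$ with the following property. Suppose that $\rho_0\ge\rho_*$, that $m(\theta_0)\ge\gamma$, and that the eigenvalues of $S_0$ lie in $[\rho_0^{-\beta},\ \varepsilon\rho_0^{1-L/2}]$.*

*Under matched scaling, with probability at least $1-\exp(-c\rho_0^L)$:*

1. *$m(\theta_t)$ converges to some $\gamma_*>0$, $\rho_t^L\sim\gamma_*^{-1}\log t$, and $\bar\ell_t=t^{-1+o(1)}$.*
2. *$\Lambda_t=(\rho_t^\beta S_t)^{-a}$ is bounded, and every limit point of $(\theta_t,\Lambda_t)$ solves (2) with prior variance $s^2$.*

*Under plain scaling with (S), with the same probability, either both conclusions hold or some block is pruned, meaning that a block of some $\theta_t$ has norm below $\zeta$. If the margins are positively homogeneous of degree at least one in each block, as when the blocks are layers, the pruning alternative can be omitted.*

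*Proof.* See Section S1.3. ∎

For $a=2$ we have $\Lambda_t=\Sigma_t^{-1}/\rho_t^L$. The next theorem justifies the name of (2).

**Theorem 2 (Limit of Tempered VI).** *Suppose that $m(w)>0$ for some $w$, and fix any $s^2,\varepsilon>0$. Let $(\mu_T,\Sigma_T)$ minimize (1) subject to $\Sigma\in\mathcal A$ and $|\mu|^{L-2}\|\Sigma\|\le\varepsilon^2$. As $T\to0$, we have $\rho_T\to\infty$, the matrices $\Sigma_T^{-1}/\rho_T^L$ stay bounded, and every limit point of $(\theta_T,\Sigma_T^{-1}/\rho_T^L)$ solves (2) with prior variance $s^2$.*

*Proof.* See Section S1.4. ∎

The cap on $\Sigma$ restricts VI to the low-noise regime in which the SGD iterates remain. It does not enter the limit equations, and it is eventually inactive along any subsequence with $\Lambda\succ0$.

Thus training with logarithmic scales and no regularizer obeys the same limit equations as cold VI. The implicit prior is $\mathcal N(0,\frac{L}{2\kappa}I)$ under plain scaling and $\mathcal N(0,\frac1\kappa I)$ under matched scaling. In contrast to the linear theory of [1], the initial distribution does not appear in these equations.

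For $a\ne2$ and $\Lambda\succ0$, differentiating block by block shows that $\bar S=\Lambda^{-1/a}$ is the positive definite minimizer in $\mathcal A$ of
$$\tfrac12\operatorname{tr}(F\bar S^2)-s^2\operatorname{tr}\frac{\bar S^{2-a}-I}{2-a}.$$
This is generalized VI for a quadratic loss. Up to constants, the second trace is the sum of the Tsallis entropies of order $a-1$ of the marginals. Within the range of Theorem 1, the parametrization selects the regularizer as follows.

| Trained parameter | $a$ | Mean-field variance proportional to | Implicit penalty |
|---|---|---|---|
| log-scale or softplus input | 2 | $F_{jj}^{-1}$ | $-\log\det\Sigma$, as in the KL divergence |
| inverse scale | 4 | $F_{jj}^{-1/2}$ | $\operatorname{tr}\Sigma^{-1}$, as in the Fisher divergence |
| precision | 6 | $F_{jj}^{-1/3}$ | $\operatorname{tr}\Sigma^{-2}$ |

### 4.2 Dense Factors and the Wasserstein Projection

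Assume now that the margins are $C^3$ away from the origin. Call a compact set $\mathcal U$ of unit vectors *regular* if there is an index set $\mathcal I$ such that, for every $\theta\in\mathcal U$:

- $m(\theta)>0$, and $m_i(\theta)>m(\theta)$ for $i\notin\mathcal I$;
- the vectors $\nabla m_i(\theta)$, $i\in\mathcal I$, are linearly independent;
- the projection of $\theta$ onto their span has strictly positive coefficients.

Small closed neighborhoods of a KKT point with independent active gradients and positive multipliers are regular. Let $Q(\theta)$ be the orthogonal projector onto the complement of this span.

**Theorem 3 (Implicit Bias of a Dense Factor).** *Consider (F) with matched scaling and any $\eta>0$. Let $\mathcal U$ be regular, and suppose that $\bar\gamma=\max_{\mathcal U}m$ is not attained on the boundary of $\mathcal U$ in the sphere. There are $c,C>0$ such that the following holds for all small $\varepsilon>0$ and all $\rho_0\ge\rho_*(\varepsilon)$.*

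*Let $\theta_0\in\mathcal U$, $m(\theta_0)\ge\bar\gamma-\varepsilon^2$ and $\|D_0\|\le\varepsilon$. With probability at least $1-\exp(-c\rho_0^L)$, conclusion 1 of Theorem 1 holds and $\|D_t\|\le2\varepsilon$ for all $t$. Moreover, for every limit point $(\theta,D)$ of $(\theta_t,D_t)$, the direction $\theta\in\mathcal U$ is a KKT point with active set $\mathcal I$, and*
$$Q(\theta)D=D,\qquad \big\|D^\top D-D_0^\top Q(\theta_0)D_0\big\|\le C\varepsilon^4.$$

*Proof.* See Section S1.5. ∎

The Gaussian with factor $Q(\theta_0)D_0$ is the 2-Wasserstein projection of $\mathcal N(0,D_0D_0^\top)$ onto the distributions supported on the range of $Q(\theta_0)$. Training preserves its spectrum up to $O(\varepsilon^4)$ and rotates it as the features change. If $D_0=\varepsilon I$, comparing ranks gives $DD^\top=\varepsilon^2Q(\theta)+O(\varepsilon^4)$. The rescaled uncertainty then collapses exactly on the span of the support gradients.

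### 4.3 Predictive Uncertainty

**Corollary 1 (Predictive Variance).** *Let $f(w)$ be a logit, or a difference of logits, at any input. Consider a convergent subsequence in Theorem 1 or 3. Suppose that $f$ is $C^2$ near the limit $\theta$, and put $u=\nabla f(\theta)$.*

1. *In Theorem 1 with $a=2$, the ratio $\operatorname{Var}_{q_t}(f)/\rho_t^{L-2}$ tends to $u^\top\Lambda^{-1}u$ if $\Lambda\succ0$, and to infinity if $u\notin\operatorname{range}\Lambda$.*
2. *In Theorem 3, $\operatorname{Var}_{q_t}(f)/\log t\to|D^\top u|^2/\gamma_*$.*

*Proof.* See Section S1.6. ∎

The first limit has the form of a linearized Laplace variance [13]. The second vanishes for the support margins. For $D_0=\varepsilon I$ it is positive whenever $Q(\theta)u\neq0$.

**Limitations.** The results concern the late phase of training, and the asymptotics are logarithmic in $t$. We characterize limit points and do not prove that they are unique. SGD and tempered VI may reach different solutions of (2), and at ReLU kinks $\theta$ need not determine $\Lambda$. Under plain scaling we do not cover runs with pruned blocks, nor dense factors, which is the setting of the experiments in [1]. Momentum and normalization layers are not treated.

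## 5 Conclusion

In deep homogeneous classifiers, the parametrization of the covariance plays the role of the divergence. Logarithmic scales give the zero-temperature limit of ordinary VI, and power laws give Tsallis regularizers. Dense factors locally retain a Wasserstein projection of their initialization. The main remaining question is what happens under plain scaling once unused weights leave the low-noise regime.

# Supplementary Material

Constants $c,C>0$ may change from line to line. They may depend on the network, the data and the fixed hyperparameters, but not on $\rho_0$ or the step. Throughout, $\rho$ is sufficiently large. In (S) and (E) we set $R=P$.

## S1 Theoretical Results

### S1.1 The Samples That Dominate the Loss

Choose $B$ with $|m_i(w)|\le B|w|^L$ and $|g|\le B|w|^{L-1}$ for all $g\in\partial m_i(w)$. Write $m_+=\max(m,0)$. From the definition of $\ell$,
$$ce^{-m_+}\le\ell\le C\min\{e^{-m},\,1+|m|\},\qquad |G|\le C\ell(w)|w|^{L-1}.\tag{S1}$$
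We also have, uniformly in $w$,
$$-\tfrac{d}{dx}\log\ell(xw)\big|_{x=1}=Lm_+(w)+O(1).\tag{S2}$$

To prove (S2), let $\ell_n$ and $m^n$ be the loss and the smallest margin of example $n$. Minus the derivative of $\ell_n(xw)$ equals $L(1-e^{-\ell_n})$ times a softmin-weighted average of the margins, and this average is $m^n+O(1)$. The ratio $(1-e^{-\ell_n})/\ell_n$ lies in $(0,1)$. It is at most $1/|m^n|$ if $m^n<0$, and at least $1-Ce^{-m^n}$ otherwise. So minus the derivative is $L\ell_n(m^n_++O(1))$. Now sum over $n$, using $0\le\ell_n(m_+^n-m_+)\le Ce^{-m_+}\le C\ell$.

Let $\pi$ be the law of $z$ reweighted by $\ell(\mu+Sz)/\bar\ell$. Define
$$\Gamma=-\log\bar\ell,\qquad Z=\mathbb E_\pi|z|^2,\qquad H=\nabla_\mu^2\bar\ell/\bar\ell,$$
$$\mathcal E(z)=m_+(\mu+Sz)+\tfrac12|z|^2,\qquad \mathcal E_*=\min\mathcal E,\qquad\delta=\mathcal E-\mathcal E_*.$$
The symbol $\nabla_\mu$ holds $S$ fixed. Let $U$ be the gradient of $\Gamma$ in $\mu$ with $D$ held fixed, and put $A=\langle\mu,U\rangle$.

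**Lemma S1.** *Suppose that $\|S\|=O(\rho^{1-L/2})$.*

*(a) We have $|\Gamma-\mathcal E_*|\le C\log\rho$, and $\mathbb E_\pi\delta^p\le C_p\log^p\rho$ for every $p\ge1$. In particular, $\Gamma\le2B\rho^L$ and $Z\le2\Gamma+C\log\rho$.*

*(b) We have $U=\nabla_\mu\Gamma+b(Z-R)\mu/\rho^2$ and*
$$A=L\Gamma-(L/2-1-b)Z+O(\log\rho).$$

*(c) Suppose also that $S\succ0$, and put $\lambda=\|S^{-1}\|\rho^{1-L}\sqrt{\log\rho}$. There are random variables $(i,v,g)$ under $\pi$ with $m_i(v)=m(v)$, $g\in\partial(m_i)_+(v)$ and $\mathbb E_\pi|g|^4\le C$, such that*
$$\mathbb E_\pi|v-\theta|^2+\mathbb E_\pi\big|m_+(v)-\Gamma/\rho^L\big|\le C(Z+\log\rho)/\rho^L,$$
$$\nabla_\mu\Gamma=\rho^{L-1}\big(\mathbb E_\pi g+O(\lambda)\big),\qquad H=\rho^{2L-2}\big(\mathbb E_\pi gg^\top+O(\lambda+\lambda^2)\big).$$

*Proof.* (a) Since $\mathcal E_*\le\mathcal E(0)\le B\rho^L$, a minimizer $z_*$ satisfies $|z_*|^2\le2B\rho^L$. On the unit ball around $z_*$ we have $|\mu+Sz|\le C\rho$, so $\mathcal E$ is $C\rho^{L/2}$-Lipschitz there. Integrating (S1) over the ball of radius $\rho^{-L/2}$ around $z_*$ gives $\bar\ell\ge\rho^{-C}e^{-\mathcal E_*}$.

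Conversely, $\delta\ge(|z|^2/2-B\rho^L)_+$, so
$$\bar\ell\;\mathbb E_\pi e^{\delta/2}\le Ce^{-\mathcal E_*}\int\big(1+|m(\mu+Sz)|\big)e^{-\delta/2}\,dz\le\rho^Ce^{-\mathcal E_*}.$$
Together these bounds give $|\Gamma-\mathcal E_*|\le C\log\rho$ and $\mathbb E_\pi e^{\delta/2}\le\rho^C$. The moment bounds follow.

(b) Replacing $S$ by $xS$ and changing variables in the Gaussian integral gives $\langle S,\nabla_S\Gamma\rangle=R-Z$. The formula for $U$ follows by the chain rule. Scaling $\mu$ and $S$ together, (S2) and (a) give
$$\langle\mu,\nabla_\mu\Gamma\rangle+R-Z=L\,\mathbb E_\pi m_++O(1)=L(\Gamma-Z/2)+O(\log\rho).$$
This yields the formula for $A$.

(c) Differentiating the Gaussian density gives
$$\nabla_\mu\Gamma=-S^{-1}\mathbb E_\pi z,\qquad SHS=\mathbb E_\pi zz^\top-I,\qquad\nabla_\Sigma\Gamma=-\tfrac12H.\tag{S3}$$
For each $z$, choose measurably a minimizer $z'$ of $y\mapsto\mathcal E(y)+\frac12|y-z|^2$. Comparison with $y=z$ gives
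$$|z'-z|^2\le2\delta(z),\qquad \delta(z')\le\delta(z).$$
Put $v=(\mu+Sz')/\rho$, and let $i$ attain the minimum that defines $m(v)$. Since $(m_i)_+\ge m_+$ with equality at $v$, the point $z'$ remains a minimizer when $m_i$ replaces $m$. Fermat's rule and homogeneity give
$$g:=-\rho^{1-L}S^{-1}(2z'-z)\in\partial(m_i)_+(v).$$

We have $|g|\le B|v|^{L-1}$ and
$$|v-\theta|^2\le C|z'|^2/\rho^L,\qquad\rho^Lm_+(v)=\mathcal E_*+\delta(z')-\tfrac12|z'|^2.$$
The bound $|z'|^2\le2(\mathcal E_*+\delta(z))$ controls the fourth moment of $g$. The bound $|z'|^2\le2|z|^2+4\delta(z)$ gives the first display of (c). Finally,
$$|g+\rho^{1-L}S^{-1}z|\le2\rho^{1-L}\|S^{-1}\|\sqrt{2\delta(z)},$$
whose $L^2(\pi)$ norm is $O(\lambda)$. Substituting into (S3) gives the second display. ∎

We record one more estimate. Let $\mathcal B=\{z:|z|^2\le8B\rho^L\}$, and suppose $\|S\|\le\varepsilon\rho^{1-L/2}$ with $\varepsilon\le1$. On $\mathcal B$ we have $|Sz|\le C\varepsilon\rho$ and
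$$|m(\mu+Sz)-m(\mu)|\le C\varepsilon\rho^{L/2}|z|.\tag{S4}$$
Since $\mathcal E$ attains its minimum in $\mathcal B$,
$$m_+(\theta)-C\varepsilon^2\le\mathcal E_*/\rho^L\le m_+(\theta).\tag{S5}$$

### S1.2 Stochastic Gradient Descent Follows Its Drift

In (S) put $\chi(d)=\psi'(\psi^{-1}(d))^2$, and in (E) put $\chi(d)=\kappa d^2$. Define by functional calculus
$$M=\int_D^1\frac{dx}{x\chi(x)},\qquad\Omega=\operatorname{tr}\int_D^1\frac{x\,dx}{\chi(x)}.$$
As an eigenvalue $d$ of $D$ tends to zero, the corresponding eigenvalue of $M$ is asymptotic to $d^{-a}/(a\kappa)$.

The state is $X=(\mu,D^2)$ in (S) and (E), and $X=(\mu,D)$ in (F). Put $r=\rho^{L-2b}$ and consider the region
$$\mathcal R=\big\{\rho\ge\rho_0/2,\quad\Gamma\ge\gamma\rho^L/4,\quad\|S\|\le\varepsilon_1\rho^{1-L/2},\quad\operatorname{tr}M\le Kr\big\}.$$
In (F), the last condition is replaced by $\theta\in\mathcal U$. The constant $K$ is chosen later. By (S4), (S5) and Lemma S1(a), we can fix $\varepsilon_1\le1/2$ so small that throughout $\mathcal R$,
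$$m(\mu+Sz)\ge\tfrac34\Gamma\qquad\text{for all }z\in\mathcal B.\tag{S6}$$
Lemma S1 also gives $\Gamma\le A\le2L\Gamma$ in $\mathcal R$. In (S) and (E), the bound on $M$ gives
$$\|S^{-1}\|\le C\rho^\beta,\qquad0\le\Omega\le C\rho^{(L-2\beta)_+}\log\rho.\tag{S7}$$
Since $\beta<L-1$, the error $\lambda$ of Lemma S1 tends to zero as $\rho\to\infty$.

**Drift.** Expand one update of $X$ to first order in $G$. Write the conditional mean of this linear part as $\Delta\,V(X)$, where $\Delta=\eta\bar\ell$. For a function $\varphi$ of the state, put $\dot\varphi=\nabla\varphi\cdot V$. Unbiasedness gives $\dot\mu=U$.

In (S) and (E), Gaussian integration by parts gives $\mathbb E[SGz^\top]=\bar\ell\,SHS$. In both cases this yields
$$(D^2)^{\boldsymbol\cdot}=-2\chi(D)^{1/2}\,S(\Pi H)S\,\chi(D)^{1/2}.$$
Here we used $\Pi(SHS)=S(\Pi H)S$. The projection $\Pi$ also preserves traces and positive semidefiniteness. With (S3), we obtain in $\mathcal R$
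$$\dot M=\rho^{-2b}\Pi H,\qquad\dot\Omega=Z-P,\qquad(D^2)^{\boldsymbol\cdot}\preceq C\|D\|^aI,\qquad\dot\Gamma\ge|U|^2.\tag{S8}$$
For the last inequality, the covariance contributes $\rho^{-2b}\operatorname{tr}\big[(\chi(D)^{1/2}S\,\Pi H)^2\big]\ge0$. That inequality also holds in (F), where $V=\nabla\Gamma$.

Call $\varphi$ *tame* if it is $C^2$, with first and second derivatives at most $\rho^C$, within distance $\rho^{-C}$ of every point of $\mathcal R$. The function $\Gamma$ is tame. In (S) and (E), this follows by differentiating the Gaussian density and using (S7) and Lemma S1(a). In (F), use instead $|\nabla^j\ell(w)|\le C(1+|w|)^C\ell(w)$ for $j\le2$. The other functions used below are tame by direct differentiation, using (S7) and the assumptions on $\psi$ where these apply.

**Lemma S2.** *Let $X_0\in\mathcal R$, and let $t_*$ be the first exit time from $\mathcal R$. Fix finitely many tame functions. With probability at least $1-\exp(-c\rho_0^L)$, each of them satisfies*
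$$\varphi(X_t)=\varphi(X_0)+\sum_{k<t}\Delta_k\dot\varphi(X_k)+e_t,\qquad|e_t|\le e^{-\rho_0},$$
*for all finite $t\le t_*$, and $e_t$ converges if $t_*=\infty$. On the same event, $|X_{k+1}-X_k|\le e^{-\Gamma_k/9}$ for $k<t_*$, and $\sum_{k<t_*}\Delta_k\le C\rho_0^{2-L}$.*

*Proof.* Put $Y=|G|(1+|z|)$. Use (S1) and (S6) on $\mathcal B$. Its complement contributes at most $\rho^Ce^{-4B\rho^L}\le\rho^Ce^{-2\Gamma}$. Hence
$$\mathbb E\,Y^2\le\rho^Ce^{-3\Gamma/2}.$$
Call a step *small* if $Y\le e^{-\Gamma/8}$, and *large* otherwise. The linear part of an update has norm at most $\rho^CY$. For a small step the remainder is at most $\rho^CY^2$, and the whole step has length at most $e^{-\Gamma/9}$. By Markov's inequality, both $\mathbb P(\text{large})$ and $\mathbb E[Y\mathbf 1_{\text{large}}]$ are at most $\rho^Ce^{-5\Gamma/4}$.

Let $I_k$ indicate that $k<t_*$ and that all earlier steps were small. Put
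$$\xi_k=I_k\Big(\mathbf 1_{\{k\text{ small}\}}\big(\varphi(X_{k+1})-\varphi(X_k)\big)-\Delta_k\dot\varphi(X_k)\Big).$$
Write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on the past. Taylor's theorem gives
$$|\mathbb E_k\xi_k|+\mathbb E_k\xi_k^2+I_k\mathbb P_k(k\text{ large})\le I_k\rho_k^Ce^{-5\Gamma_k/4}\le I_k\Delta_ke^{-c\rho_0^L}.\tag{S9}$$

Apply this first to $\varphi=-\rho^{2-L}$, whose drift is $(L-2)A/\rho^L\ge c$. Its increments telescope to at most $\rho_0^{2-L}$. Taking expectations of finite sums and passing to the limit gives $\mathbb E\sum_kI_k\Delta_k\le C\rho_0^{2-L}$.

For every tame function, the expected sum of the left side of (S9) is therefore at most $e^{-c\rho_0^L}$. This bounds the probability of a large step before $t_*$. It also shows that $\sum_k\xi_k$ is the sum of an $L^2$-bounded martingale and an almost surely absolutely convergent series, so it converges. By the inequalities of Doob and Markov, its partial sums stay within $e^{-\rho_0}$ of zero except with probability $Ce^{2\rho_0-c\rho_0^L}$. The pathwise bound on $\sum_k\Delta_k$ follows by including $-\rho^{2-L}$ among the functions. ∎

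From now on we work on the event of Lemma S2. Put $h=A/\rho^2$ and write $U=(A/\rho)(\theta+\omega)$ with $\omega\perp\theta$. Then
$$(\log\rho)^{\boldsymbol\cdot}=h,\qquad\dot\theta=h\omega,\qquad\dot r=(L-2b)rh\asymp\rho^{2L-2-2b},\qquad\dot\Gamma\ge Ah(1+|\omega|^2).\tag{S10}$$

### S1.3 Characterization of Implicit Bias (Proof of Theorem 1)

We choose $K$ first, then $\varepsilon$, and finally $\rho_*$. By (S5), for small $\varepsilon$ the initial state has $\Gamma\ge\gamma\rho_0^L/2$.

**Margin.** Since $\beta>L/2-1$, we may fix $0<\alpha<2-(L-2\beta)_+$. Define
$$\Phi=\log(\Gamma/\rho^L)+2L^2\Omega/\rho^2-\rho^{-\alpha}.$$
By (S8) and (S10),
$$\frac{\dot\Phi}h\ge\frac A\Gamma|\omega|^2+\Big(\frac A\Gamma-L\Big)+\frac{2L^2(Z-P)}A-\frac{4L^2\Omega}{\rho^2}+\alpha\rho^{-\alpha}.$$
Lemma S1(b) gives $A/\Gamma-L\ge-LZ/(2\Gamma)-O(\rho^{-L}\log\rho)$. Also $2L^2Z/A\ge LZ/\Gamma$. By (S7), the term $\alpha\rho^{-\alpha}$ dominates all remaining errors. Thus
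$$\dot\Phi\ge h\big(|\omega|^2+Z/\Gamma\big).$$
The last two terms of $\Phi$ are $o(1)$, and $\Gamma\le2B\rho^L$. Lemma S2 therefore gives $\Gamma_t\ge\gamma\rho_t^L/3$ for all $t\le t_*$, and
$$\sum_{k<t_*}\Delta_kh_k\big(|\omega_k|^2+Z_k/\Gamma_k\big)\le C_1:=\log(4B/\gamma)+1.\tag{S11}$$

**The iterates stay in $\mathcal R$.** We have just shown that the condition on $\Gamma$ cannot fail at $t_*$. Neither can the condition on $\rho$, since $h>0$.

By Lemma S1(c), (S8) and (S10), we have $\operatorname{tr}\dot M\le C_2\dot r$. Here $C_2$ is independent of $K$ once $\rho_*$ is so large that $\lambda\le1$. Enlarging $C_2$, the initial condition gives $\operatorname{tr}M_0\le C_2r_0$. So $\operatorname{tr}M_t\le C_2r_t+o(1)$, and $K=C_2+1$ rules out an exit through $M$.

It remains to control $\|S\|$. Under matched scaling, (S8) and Lemma S2 give $D_t^2\preceq D_0^2+C\rho_0^{2-L}I$. Any $\varepsilon\le\varepsilon_1/2$ then rules out an exit.

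Under plain scaling, suppose that no block is pruned before $t_*$. Now $S=D$, and $\|D\|\le C\rho_0^{1-L/2}=o(1)$ in $\mathcal R$. So (S8) gives $D_t^2\preceq D_0^2+o(\rho_0^{2-L})I$, and hence $\|S_t\|\le2\varepsilon\rho_0^{1-L/2}$. Put $\log W=4C_1/\zeta^2+2$ and take $\varepsilon\le\varepsilon_1W^{1-L/2}/3$. This rules out an exit with $\rho_t\le W\rho_0$.

Suppose instead that $\rho_t>W\rho_0$. By (S3) and Jensen's inequality, $H\succeq UU^\top-\Sigma^{-1}$. If $|\omega|\le\zeta/2$, every block of $\theta+\omega$ has norm at least $\zeta/2$. By (S7), the value $M_j$ of $M$ on block $j$ therefore satisfies
$$\dot M_j\ge\dot r\,\big(c\,\mathbf 1_{\{|\omega|\le\zeta/2\}}-o(1)\big).$$
Consider the steps between the last $k<t$ with $\rho_k\le\rho_t/W$ and time $t$. On them, $\sum\Delta_kh_k\ge\log W-o(1)$ and $r_k\ge W^{-L}r_t$. By (S11), those with $|\omega_k|>\zeta/2$ contribute at most $4C_1/\zeta^2$ to this sum, so the others contribute at least one. Hence $M_{j,t}\ge cr_t$ for every $j$. It follows that $\|S_t\|\le C\rho_t^{-\beta}<\varepsilon_1\rho_t^{1-L/2}$, and again there is no exit.

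If the margins are homogeneous of degree at least one in block $j$, then $m(\theta)\le C|\theta^{(j)}|$, where $\theta^{(j)}$ is that block of $\theta$. By (S5), $m(\theta_t)\ge\gamma/4$ for $t\le t_*$. So for small $\zeta$, no block is pruned before $t_*$.

In all cases covered by the theorem, we conclude that $t_*=\infty$.

**Rates.** Since $\sum_k\Delta_k<\infty$, we have $\Gamma_t\to\infty$ and therefore $\rho_t\to\infty$. The sequence $\Phi_t-e_t$ is nondecreasing and bounded, so $\Gamma_t/\rho_t^L$ converges to some $\gamma_*>0$.

Apply Lemma S2 to $\Gamma$ and put $x_t=\Gamma_t-e_t$. Since $1\le\dot\Gamma\le\rho^C$,
$$x_{t+1}-x_t=\eta e^{-\Gamma_t}\dot\Gamma_t=e^{-(1+o(1))x_t}.$$
The increments of $e^{px_t}$ thus tend to infinity for $p>1$ and to zero for $0<p<1$. Hence $\Gamma_t\sim\log t$. This gives the rates in conclusion 1.

**Mean parameter.** Fix the trajectory, and a subsequence along which $\theta_t\to\theta$. We have $\sum_{k<t}\Delta_k\dot r_k=r_t+O(1)$. Draw an auxiliary index $\hat k<t$ with probabilities proportional to $\Delta_k\dot r_k$. As $t\to\infty$, three facts hold in probability.

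- We have $\hat k\to\infty$. Also $r_t/r_{\hat k}$ is tight, because $\mathbb P(r_{\hat k}\le xr_t)\le x+o(1)$ for every $x>0$.
- We have $|\omega_{\hat k}|^2+Z_{\hat k}/\Gamma_{\hat k}\to0$. Its mean is at most $C\sum_{k<t}(r_k/r_t)\Delta_kh_k(|\omega_k|^2+Z_k/\Gamma_k)$, which tends to zero by (S11) and dominated convergence.
- We have $\theta_{\hat k}\to\theta$. Indeed, Lemma S2 and Cauchy–Schwarz give
$$|\theta_t-\theta_{\hat k}|\le\Big(\log\frac{\rho_t}{\rho_{\hat k}}+o(1)\Big)^{1/2}\Big(\sum_{k\ge\hat k}\Delta_kh_k|\omega_k|^2\Big)^{1/2}+o(1).$$

By Lemma S1(b), at step $\hat k$ we consequently have, in probability,
$$A/\rho^L\to L\gamma_*,\qquad\nabla_\mu\Gamma/\rho^{L-1}\to L\gamma_*\theta.$$
Now draw $(i,v,g)$ from Lemma S1(c) at step $\hat k$. Then $v\to\theta$ and $m_+(v)\to\gamma_*$ in probability, so $m(\theta)=\gamma_*$. Since the subsequence was arbitrary, this completes conclusion 1.

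The variables $g$ have bounded fourth moments. Along a further subsequence, their laws converge together with their first two moments. Let $\nu$ be the limit law divided by $L\gamma_*$. The Clarke subdifferential has a closed graph, and $(m_i)_+=m_i$ near $\theta$. So $\nu$ is supported on the subdifferentials of the active margins at $\theta$. Lemma S1(c) gives $\int g\,d\nu=\theta$.

**Covariance parameter.** By (S8), (S10) and Lemma S1(c),
$$\frac{\dot M}{\dot r}=\frac{\Pi\,\mathbb E_\pi gg^\top+o(1)}{(L-2b)\,A/\rho^L},$$
and this ratio is bounded. By Lemma S2, $M_t/r_t$ equals its average over $\hat k$, up to $o(1)$. Along the same subsequence, therefore,
$$\frac{M_t}{r_t}\to\frac1{L-2b}\,\Pi\int gg^\top d\nu.$$
The asymptotics of $M$ and the bound $\operatorname{tr}M_t\le Kr_t$ give
$$\Lambda_t=D_t^{-a}/r_t=a\kappa M_t/r_t+o(1).$$
Thus $\Lambda_t$ is bounded, and its limit satisfies (2) with $s^2=(L-2b)/(a\kappa)$. ∎

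### S1.4 Tempered Variational Inference (Proof of Theorem 2)

A minimizer exists because the KL term is coercive and the constraint is closed. We drop the subscript $T$.

**Scale of the minimizer.** Take a unit vector $\theta'$ with $m(\theta')>0$. Consider the Gaussian with mean $x\theta'$ and covariance $x^{-L}I$, where $x^L=2\log(1/T)/m(\theta')$. For small $T$ it is feasible, and (S5) and Lemma S1(a) show that its expected loss is at most $T$. Its KL term is $O(x^2)$. The minimizer therefore satisfies
$$\bar\ell\le CT\log^{2/L}(1/T),\qquad\rho^2+\operatorname{tr}\Sigma\le C\log^{2/L}(1/T).$$
If $\rho$ stayed bounded along a subsequence, we would have $\bar\ell\ge c\,\mathbb P(|Sz|\le1)\ge c(1+\|S\|)^{-P}$, contradicting these bounds. So $\rho\to\infty$, Lemma S1 applies, and $\Gamma\asymp\rho^L$.

**Mean parameter.** Use the coordinates $(\mu,D)$ with $b=L/2-1$. The constraint becomes $D^2\preceq\varepsilon^2I$ and leaves $\mu$ free. Stationarity in $\mu$ reads
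$$\bar\ell\,U=T\Big(\frac1{s^2}-\frac{b(\operatorname{tr}\Sigma/s^2-P)}{\rho^2}\Big)\mu.$$
Hence $U$ is parallel to $\mu$. Moreover $A=L\Gamma+O(\log\rho)$, and
$$\bar\ell/T=(1+o(1))\,\rho^2/(s^2A)\asymp\rho^{2-L}.\tag{S12}$$

**Covariance parameter.** At fixed $\mu$, the gradient of (1) in $\Sigma\in\mathcal A$ is $-T\Xi/2$, where
$$\Xi=\Sigma^{-1}-s^{-2}I-(\bar\ell/T)\,\Pi H.$$
Optimality gives $\Xi\succeq0$ and $\Xi\Sigma=\varepsilon^2\rho^{2-L}\Xi$. By (S3),
$$0\le\varepsilon^2\rho^{2-L}\operatorname{tr}\Xi=P-\operatorname{tr}\Sigma/s^2-(\bar\ell/T)(Z-P).$$
With (S12), this shows that both $Z$ and $\operatorname{tr}\Xi$ are $O(\rho^{L-2})$.

Lemma S1(c) gives $\|H\|\le C\rho^{2L-2}+C\|\Sigma^{-1}\|\log\rho$. Substituting into the definition of $\Xi$,
$$\|\Sigma^{-1}\|\le C\rho^L+C\rho^{2-L}(\log\rho)\,\|\Sigma^{-1}\|.$$
Since $L>2$, we obtain $\|\Sigma^{-1}\|=O(\rho^L)$, and so $\lambda\to0$. Therefore
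$$\mathbb E_\pi g=\frac A{\rho^L}\theta+o(1),\qquad\frac{\Sigma^{-1}}{\rho^L}=\frac{\Pi\,\mathbb E_\pi gg^\top}{s^2A/\rho^L}+o(1).$$
Pass to a subsequence along which $\Gamma/\rho^L\to\gamma_*>0$ and the laws of $g$ converge. Since $Z/\rho^L\to0$, the closed-graph and moment argument of Section S1.3 applies. The limit law divided by $L\gamma_*$ is a measure $\nu$ satisfying (2). ∎

### S1.5 Dense Factors (Proof of Theorem 3)

Apply Lemma S2 with $\gamma=\min_{\mathcal U}m$. In this section $C$ does not depend on $\varepsilon$, and $\rho_0$ is large in terms of $\varepsilon$.

**The iterates stay in $\mathcal R$.** We have $\dot D=-\rho^{2-L}HD$. Gaussian integration by parts gives
$$(D^\top D)^{\boldsymbol\cdot}=2\big(I-\mathbb E_\pi zz^\top\big).$$
Since $\sum_k\Delta_k=o(1)$, it follows that $\|D_t\|\le2\varepsilon$ for $t\le t_*$. Taking traces also gives
$$\sum_{k<t_*}\Delta_k(Z_k+1)\le C\varepsilon^2.\tag{S13}$$

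Under matched scaling $A=L\Gamma+O(\log\rho)$, so $\Phi=\log(\Gamma/\rho^L)-1/\rho$ satisfies $\dot\Phi\ge h|\omega|^2$. By (S5), $\Gamma/\rho^L=m(\theta)+O(\varepsilon^2)$. Hence $m(\theta_t)\ge\bar\gamma-C\varepsilon^2$, and
$$\sum_{k<t_*}\Delta_kh_k|\omega_k|^2\le C\varepsilon^2.\tag{S14}$$
For small $\varepsilon$, the points of $\mathcal U$ with this margin lie a fixed distance from its boundary. The step bound in Lemma S2 then shows that $t_*=\infty$.

The rates follow as in Section S1.3. By (S13), $D_t^\top D_t$ converges. Since $h/\Gamma=O(\rho^{-2})$, the sum in (S11) is finite here too.

**Drift of the factor.** Put $v=w/\rho=\theta+\rho^{-L/2}Dz$, and write $u_i=\nabla m_i$. Define $p_i=e^{-m_i(w)}/\sum_je^{-m_j(w)}$ on $\mathcal B$, and $p_i=0$ elsewhere.

On $\mathcal B$ we have $|v-\theta|\le C\varepsilon$, so the indices outside $\mathcal I$ have exponentially small weight. By (S6), we may replace $\ell$ by $N^{-1}\sum_ie^{-m_i}$ when computing $\nabla\ell/\ell$ and $\nabla^2\ell/\ell$ there, with exponentially small error. The complement of $\mathcal B$ contributes at most $\rho^Ce^{-\Gamma}$ to their expectations under $\pi$. Since $\nabla^2m_i(w)=O(\rho^{L-2})$ on $\mathcal B$, we obtain
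$$\frac{\nabla_\mu\Gamma}{\rho^{L-1}}=\sum_{i\in\mathcal I}(\mathbb E_\pi p_i)\,u_i(\theta)+O(\varepsilon),\qquad\dot D=-\rho^L\,\mathbb E_\pi\sum_{i\in\mathcal I}p_i\,u_i(v)u_i(v)^\top D+O(\varepsilon).\tag{S15}$$
Taking the inner product of the second identity with $D$, and using $\langle D,\dot D\rangle=R-Z$, gives
$$\rho^L\,\mathbb E_\pi\sum_{i\in\mathcal I}p_i|D^\top u_i(v)|^2\le Z+C.$$
We also have $\rho^L\,\mathbb E_\pi\, p_i|u_i(v)-u_i(\theta)|^2\le C\varepsilon^2Z$. Since $Qu_i(\theta)=0$, Cauchy–Schwarz yields
$$\|Q\dot D\|\le C\varepsilon(Z+1).\tag{S16}$$

By Lemma S1(b), $\nabla_\mu\Gamma/\rho^{L-1}=x\theta+O(|\omega|)$ with $x\ge c$. Regularity and (S15) then give a constant $c_0>0$ such that $|\omega|\le c_0$ implies $\mathbb E_\pi p_i\ge c$ for all $i\in\mathcal I$. The two moment bounds above and linear independence now give
$$|\omega|\le c_0\quad\Longrightarrow\quad\|(I-Q)D\|^2\le C(Z+1)/\rho^L.\tag{S17}$$

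**Covariance parameter.** Differentiating $Q^2=Q$ gives $\dot Q=Q\dot Q(I-Q)+(I-Q)\dot QQ$. Also $\|\dot Q\|\le Ch|\omega|$. By (S16),
$$\big\|(D^\top QD)^{\boldsymbol\cdot}\big\|\le C\varepsilon^2(Z+1)+C\varepsilon h|\omega|\,\|(I-Q)D\|.$$
If $|\omega|>c_0$, the last term is at most $C\varepsilon^2h|\omega|^2$. Otherwise (S17) bounds it by $C\varepsilon^2h|\omega|^2+C(Z+1)/\rho^2$. By (S13), (S14) and Lemma S2, the matrix $D_t^\top Q(\theta_t)D_t$ converges and stays within $C\varepsilon^4$ of its initial value.

Consequently $\operatorname{tr}\big(D_t^\top(I-Q(\theta_t))D_t\big)$ converges. We have $\sum_k\Delta_kh_k=\infty$ because $\rho_t\to\infty$, while the sum in (S11) is finite. So $\omega\to0$ and $Z/\rho^L\to0$ along some subsequence, and (S17) shows that the limit of the trace is zero. This proves both claims about $D$.

**Mean parameter.** Let $\theta$ be a limit direction. The random-index argument of Section S1.3 provides steps $k\to\infty$ with $\theta_k\to\theta$, $\omega_k\to0$ and $Z_k/\rho_k^L\to0$. At these steps $v\to\theta$ in $\pi$-probability, and Lemma S1(a) gives $m(\theta)=\gamma_*$.

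The error in the first identity of (S15) then tends to zero. So $\theta$ is a positive combination of the $u_i(\theta)$, $i\in\mathcal I$. Finally, $\mathbb E_\pi p_i\ge c$ and $p_i\,(m_i(w)-m(w))\le1$ force $m_i(\theta)=m(\theta)$ for every $i\in\mathcal I$. ∎

### S1.6 Predictive Variance (Proof of Corollary 1)

In both theorems $\|S_t\|=O(\rho_t^{1-L/2})$. So $w/\rho_t$ leaves any fixed neighborhood of $\theta$ with probability at most $e^{-c\rho_t^L}$. Taylor's theorem and homogeneity give
$$f(w)=f(\mu_t)+\nabla f(\mu_t)^\top S_tz+\text{remainder},$$
where the remainder has $L^2$ norm $O(\rho_t^{L-2}\|S_t\|^2)+o(1)=O(1)$. Put $u_t=\nabla f(\theta_t)$, so that $u_t\to u$. The standard deviation of $f$ is therefore $\rho_t^{L-1}|S_t^\top u_t|+O(1)$.

In case 2 the leading term is $\rho_t^{L/2}|D_t^\top u_t|$, and the claim follows from $\rho_t^L\sim\gamma_*^{-1}\log t$.

In case 1 the leading term is $\rho_t^{L/2-1}(u_t^\top\Lambda_t^{-1}u_t)^{1/2}$, which gives the limit when $\Lambda\succ0$. If $u\notin\operatorname{range}\Lambda$, choose $y\in\ker\Lambda$ with $y^\top u\neq0$. By Cauchy–Schwarz,
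$$u_t^\top\Lambda_t^{-1}u_t\ge\frac{(y^\top u_t)^2}{y^\top\Lambda_ty}\to\infty.\qquad∎$$
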